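# Learning to Reason in Linear Arithmetic from Noisy Data without Witnessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit learning in PAC-Semantics certifies a query when the knowledge supporting it is witnessed by individual examples. Measurement noise destroys this property, and more data does not restore it. We show that witnessing is unnecessary when the examples come from a sparse weighted theory of linear arithmetic, whose rules may have arbitrary Boolean structure. Our algorithm receives incomplete readings corrupted by Gaussian noise. It is not told the rules, their weights, the variables they mention or the noise variances. In time polynomial in the dimension $n$ and in $1/\gamma$, it estimates to within $\gamma$ the validity of any query built from $O(\log n)$ variables and a fixed number of arbitrary linear inequalities. It also computes the quantiles of any linear objective, from a number of examples polylogarithmic in $n$. Both the structure and the examples are needed. For general densities the task takes exponentially many examples in a power of $1/\gamma$, and given the exact theory but no examples it is intractable unless NP = RP.

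## 1 Introduction

Knowledge about numerical quantities often takes the form of thresholds: a load stays below a capacity, or one of two deadlines is met. Data about the same quantities comes from sensors. A small error in a reading can reverse the truth value of a threshold, so it is unclear how much a learner can conclude from such data.

PAC-Semantics [Valiant, 2000] makes the task precise: determine how often a query holds under the distribution that generates the examples. Khardon and Roth [1997] and Juba [2013] showed that answering queries directly from examples can be easier than learning a knowledge base and then reasoning with it. Mocanu et al. [2020] brought this implicit approach to arithmetic. Rader et al. [2021] extended it to noisy data by replacing each reading with an interval, applied it to optimisation, and asked about formulas beyond linear programs.

Their guarantee depends on *witnessing*: the supporting knowledge must hold throughout the box of intervals attached to an example. The resulting answers are pessimistic by an amount set by the noise, however large the sample. One would like to obtain the true validity of the query instead, in polynomial time.

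There are two obstacles. Removing Gaussian noise from a general density takes exponentially many examples [Carroll and Hall, 1988; Fan, 1991]. Assuming a logical model of the density and learning it explicitly does not suffice either, because inference in the learned model is intractable. We overcome both obstacles for distributions defined by sparse weighted rules, as used in weighted model integration [Belle et al., 2015].

### 1.1 Theoretical Contributions

1. **Reasoning without witnessing.** We estimate the validity of a query in polynomial time, with the theory and the noise variances unknown (Theorem 5). There is no assumption of convexity, weak interaction, bounded treewidth or separation between thresholds.
2. **Polynomial surrogates.** Up to error $\gamma$ and terms of mean zero, every bounded function of a few variables is a polynomial of degree $O(\log(1/\gamma))$ (Theorem 6). Approximating a threshold directly would require degree polynomial in $1/\gamma$.
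3. **Local identification.** Noisy moments of constant degree determine the noise variances, and the conditional law of each variable given the others, at a polynomial rate (Theorem 7).

The algorithm learns only local information explicitly. It uses this information to rewrite the query, and the examples then perform the global inference.

### 1.2 Scope

Unlike the one-sided guarantee of Rader et al., ours restricts the distribution. Section 7 shows that some restriction is necessary. Soft rules may be arbitrary local formulas, while hard rules must satisfy a condition given in Definition 2, which excludes general linear programs. The exponent in the running time depends on the sparsity, weight and noise bounds, and we do not compute it. We report no experiments.

## 2 Preliminaries

We fix an integer $b\ge2$. The words *constant* and *bounded*, the $O(\cdot)$ notation and the positive quantities $C,c$ refer to bounds depending only on $b$. The values of $C$ and $c$ may change between occurrences.

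### 2.1 Logic

Variables range over $[0,1]$. An *atom* is an inequality $a\cdot x+a_0\ge0$ with $(a,a_0)\neq0$. A *formula* is a Boolean combination of atoms. A function is *piecewise polynomial of complexity at most $r$* if there are at most $r$ atoms such that, once their truth values are fixed, it is a polynomial of degree at most $r$.

In boundedly many variables, bounded complexity is preserved by sums, products, antiderivatives and integration over one variable. Indeed, the breakpoints along that variable are affine functions of the others, and boundedly many atoms decide their order. The new coefficients are piecewise rational in the old ones. In particular, the integral over the cube is a semialgebraic function of the coefficients of the atoms and polynomials.

We use three standard facts [Bochnak et al., 1998; Basu et al., 2006].

- Sets that are first-order definable over the real field are semialgebraic.
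- A bounded semialgebraic function of $\eta\in(0,1]$ that tends to zero with $\eta$ is at most a multiple of a positive power of $\eta$.
- With fixed degree and a fixed number of real variables, a point satisfying a Boolean combination of polynomial inequalities can be found in polynomial time, if one exists.

### 2.2 PAC-Semantics

**Definition 1 (Validity [Valiant, 2000]).** The *validity* of a formula $\alpha$ under a distribution $D$ is $\Pr_{x\sim D}[\alpha(x)]$. The formula is $(1-\epsilon)$-valid if this probability is at least $1-\epsilon$.

The DecidePAC algorithm of Rader et al. counts the examples whose intervals, together with a knowledge base, entail $\alpha$. Their OptimisePAC searches for the tightest objective bound that DecidePAC accepts.

## 3 Use Case Example

Suppose that the load $x$ on a machine is uniform on $[0,\theta]$, for an unknown capacity $\theta\in[1/2,1]$. A sensor reports $y=x+\zeta$, where $\zeta$ is standard Gaussian. The query $x\le0.4$ has validity at least $40\%$. The interval $[y-2,y+2]$ witnesses it on fewer than $6\%$ of the readings. Nevertheless, the validity equals $0.2/\mathbb E[y]$, which is easy to estimate.

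Now consider a network of $n$ machines with unknown rules such as
$$(x_i+x_j\le1.2)\ \lor\ (x_i\ge2x_j),$$
where violating a rule makes a state ten times less likely. The law of one load now depends on the whole network. It is not described by a bounded number of parameters, and it can be hard to compute even from the rules. We will show that the validity of the query can still be read from polynomial statistics of the sensor values.

## 4 Extending the Learning Model

**Definition 2 (Sparse weighted theory).** A *factor* is a function with values in $[0,1]$ of a nonempty set of at most $b$ variables, called its *scope*. It is piecewise polynomial of complexity at most $b$, with polynomial coefficients in $[-b,b]$. Its value is at least $1/b$ whenever some variable in its scope is at most $1/b$.

A *sparse weighted theory* is a family of factors in which each variable belongs to at most $b$ scopes. Its distribution $D$ on $[0,1]^n$ has density proportional to the product of the factors.

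Any formula with at most $b$ atoms and $b$ variables gives a factor if we assign weight $1$ to satisfaction and weight at least $1/b$ to violation. Weight zero is also allowed for rules such as $x_i+x_j\le3/2$, which one small variable suffices to satisfy.

Let $N_i$ consist of $i$ and all variables that share a scope with it, so $|N_i|\le b^2$. Let $F_i$ be the product of the factors containing $x_i$. Writing $x^{i\to u}$ for $x$ with coordinate $i$ replaced by $u$, the conditional density of $x_i$ is
$$p_i(u\mid x)=\frac{F_i(x^{i\to u})}{\int_0^1F_i(x^{i\to u'})\,du'}.\tag{1}$$
The denominator is at least $b^{-b-1}$, and the numerator has boundedly many monotone pieces. Hence $p_i(\cdot\mid x)$ is bounded and has bounded variation, uniformly in $x$.

**Definition 3 (Noisy example).** Draw $x\sim D$ and put $y_i=x_i+\zeta_i$, with independent $\zeta_i\sim\mathcal N(0,v_i)$. The variances $v_i\in[0,b]$ are unknown. Each $y_i$ is revealed independently with a known probability $p\ge1/b$, and is otherwise missing.

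**Definition 4 (Width).** A query has *width* $s$ if there is a set $S$ of at most $s$ variables such that all but at most $b$ of its atoms mention only variables in $S$. The remaining atoms may mention all $n$ variables. The set $S$ is given with the query.

**Theorem 5 (Learning to reason from noisy data).** *There are a constant $C$ and an algorithm with the following property. Let $D$ be the distribution of any sparse weighted theory, let $\alpha$ be a query of width $s$, and let $\gamma,\delta\in(0,1/2)$. From*
$$m=O\!\left(\Big(\frac{2^s\log(2n)}{\gamma}\Big)^{C}\log\frac1\delta\right)$$
*noisy examples, in time polynomial in $n$, $m$ and the size of $\alpha$, the algorithm returns the validity of $\alpha$ to within $\gamma$ with probability at least $1-\delta$.*

In particular, it accepts every $(1-\epsilon+\gamma)$-valid query of this form and rejects every one that is not $(1-\epsilon-\gamma)$-valid.

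> **Algorithm 1: EstimatePAC**
> 1. Estimate all noisy moments up to a constant degree.
> 2. Fit the variances and the conditional densities (Theorem 7).
> 3. Expand the unrestricted atoms of $\alpha$ in Fourier series (Section 6).
> 4. Replace each non-negligible term by its polynomial surrogates (Theorem 6).
> 5. Estimate the means of the surrogates from fresh examples and add them up.

We begin with step 4. Call a family $(\hat p_i)$ *$\eta$-accurate* if each $\hat p_i$ is obtained by (1) from at most $b$ factors containing $x_i$, and
$$\mathbb E_{x\sim D}\int_0^1|\hat p_i(u\mid x)-p_i(u\mid x)|\,du\le\eta .$$
The $\hat p_i$ need not come from a common theory. Write $e(u)=\exp(\sqrt{-1}\,u)$. For a fixed $\omega\in\mathbb R^n$ and a set $U$ of variables, put $\chi_U(x)=\prod_{j\notin U}e(\omega_jx_j)$. Queries confined to $S$ need only the case $\omega=0$.

**Theorem 6 (Polynomial surrogates).** *There is a constant $k$ with the following property. Let $(\hat p_i)$ be $\eta$-accurate, let $g=g_0(x_S)\chi_S$ with $|g_0|\le1$, let $t\geq1$ be an integer, and put $L=|S|+b^2t$. From $g$ and $(\hat p_i)$ one can construct at most $2^L$ functions $h=h_0(x_U)\chi_U$ such that*
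$$\Big|\mathbb E_Dg-\sum_h\mathbb E_Dh\Big|\le2^{|S|-t}+2^{L+1}\eta .$$
*For each of them, $S\subseteq U$, $|U|\le L$, and $h_0$ is a polynomial of degree at most $k$ in each variable with $|h_0|\le1$ on the cube.*

**Proof.** We use the Bernstein–Durrmeyer kernel
$$K(u,u')=(k+1)\sum_{a=0}^kB_a(u)B_a(u'),\qquad B_a(u)=\binom ka u^a(1-u)^{k-a}.$$
It is symmetric and has degree $k$ in $u$. It is the density of $u'$ when $a\sim\mathrm{Bin}(k,u)$ and $u'\sim\mathrm{Beta}(a+1,k-a+1)$. The means and variances of these laws give $\mathbb E(u'-u)^2\le1/k$. Let $J$ be the corresponding averaging operator.

For $f=\mathbf 1_{[0,\theta]}$, Chebyshev's inequality gives
$$\|f-Jf\|_1\le\int\min\Big(1,\frac1{k(u-\theta)^2}\Big)du\le\frac4{\sqrt k}.$$
By superposition, $\|f-Jf\|_1$ is at most $4/\sqrt k$ times the variation of $f$, for any $f$ of finite variation.

Let $J_i$ apply $J$ in coordinate $i$, and define
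$$G_ih(x)=\int h(x^{i\to u})\hat p_i(u\mid x)\,du,\qquad R_i=G_i-G_iJ_i.$$
By symmetry of $K$,
$$R_ih(x)=\int h(x^{i\to u})\,(\hat p_i-J\hat p_i)(u\mid x)\,du .$$
We can therefore choose a constant $k$ for which $\|R_ih\|_\infty\le2^{-b^2-1}\|h\|_\infty$. Also $\|J_ih\|_\infty\le\|h\|_\infty$.

Resampling $x_i$ from the true conditional density preserves $D$. Applying this to $h-J_ih$ gives
$$|\mathbb E_Dh-\mathbb E_DJ_ih-\mathbb E_DR_ih|\le2\eta\|h\|_\infty.\tag{2}$$

We apply (2) along a binary tree. Each node carries a function $h$ and a set $Z$ of *pending* variables. The root is $(g,S)$. At a node $(h,Z)$, take the least $i\in Z$ and create the children
$$(J_ih,\ Z\setminus\{i\})\qquad\text{and}\qquad(R_ih,\ (Z\cup\hat N_i)\setminus\{i\}),$$
where $\hat N_i$ is the set of variables in the factors defining $\hat p_i$. A branch is discarded once it has used $t$ operators of type $R$. Otherwise it ends when $Z$ is empty, and we output its function.

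Let $U$ be the set of variables that have been pending at some point on the branch. We claim that $h=h_0(x_U)\chi_U$, with $h_0$ polynomial of degree at most $k$ in each variable of $U\setminus Z$. The operator $J_i$ makes the dependence on $x_i$ polynomial and preserves the form of the dependence on every other variable. The operator $R_i$ removes the dependence on $x_i$ and preserves the form of the dependence on every variable outside $\hat N_i$. The claim follows by induction, so the output functions have the stated form.

Each step removes one pending variable, and a branch makes at most $L$ insertions, counting the initial ones. Hence $|U|\le L$ and the depth is at most $L$. The discarded functions have total supremum norm at most $2^L2^{-(b^2+1)t}=2^{|S|-t}$. Each of the fewer than $2^L$ internal nodes contributes an error of at most $2\eta$ by (2). ∎

The proof does not need correlations in $D$ to decay. The factor $2^{-b^2-1}$ is obtained by raising $k$, however strong the interactions are.

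## 5 Learning the Conditionals and the Noise

**Theorem 7 (Local learning).** *For $\eta\in(0,1/2)$, one can use $O(\eta^{-C}\log(2n))$ noisy examples and polynomial time to find, with probability at least $0.9$, an $\eta$-accurate family $(\hat p_i)$ and numbers $\hat v_i\in[0,b]$ with $|\hat v_i-v_i|\le\eta$ for all $i$.*

The difficulty is that the marginal law near a variable includes an unknown function summarising the rest of the network. We remove this function with a polynomial that has the effect of setting a separating layer of variables to zero.

### 5.1 Two Lemmas on Moments

**Lemma 8.** *Let $u=\sum_\beta\partial^\beta u_\beta$ be a generalised function of $r$ variables, where the derivatives have order at most $\ell$. Suppose that each $u_\beta$ is piecewise polynomial of complexity at most $\ell$ on $[0,1]^r$ and zero elsewhere. There is a number $T(r,\ell)$ such that, if all moments of $u$ up to that degree vanish, then $u=0$.*

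**Proof.** First suppose that $u$ is itself a piecewise polynomial function of complexity at most $\ell$. We induct on $r$, the case $r=0$ being trivial. On a line parallel to the first axis, $u$ changes sign at most $(\ell+1)^2$ times. For $a\le(\ell+1)^2$, the function $\int x_1^au\,dx_1$ is piecewise polynomial with vanishing low moments. It is therefore zero almost everywhere if $T$ is large enough. On almost every line, $u$ is thus orthogonal to a nonzero polynomial with the same sign pattern. Hence $u=0$.

For the general case we again induct on $r$. Let $\tilde u$ be the convolution of $u$ with $\prod_j\max(x_j,0)^\ell/\ell!$. This is a piecewise polynomial function, and $u=\partial_1^{\ell+1}\cdots\partial_r^{\ell+1}\tilde u$. It vanishes when some $x_j<0$.

Where $x_j>1$, the $j$th kernel is a polynomial on the support of $u$. There $\tilde u$ is a combination of antiderivatives of the generalised functions $\int x_j^au\,dx_j$ with $a\le\ell$, which vanish by induction. Thus $\tilde u$ is supported in the cube. Integration by parts shows that its moments vanish up to degree $T-r(\ell+1)$. For large enough $T$, the first case gives $\tilde u=0$. ∎

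For a piecewise polynomial $u(w,z)$ with $w\in[0,1]^r$, define its *corner value* by
$$u^\circ(z)=\lim_{w_r\downarrow0}\cdots\lim_{w_1\downarrow0}u(w,z).$$
For almost every $z$, this is unaffected by changing $u$ on finitely many hyperplanes.

**Lemma 9 (Corner evaluation).** *Fix a bounded number of variables, a bounded set of atoms and a bounded degree. There are polynomials $q(w,z)$ and $\kappa(z)\not\equiv0$ of bounded degree such that every piecewise polynomial $u$ with these atoms and this degree satisfies*
$$\int_{[0,1]^r}u(w,z)\,q(w,z)\,dw=\kappa(z)^2u^\circ(z)$$
*for almost every $z$.*

**Proof.** We eliminate $w_1,\dots,w_r$ in turn. Suppose that the first $j-1$ steps have produced $\kappa_{j-1}u_{j-1}$. Here $u_{j-1}$ is the iterated limit in the eliminated variables, and $\kappa_{j-1}$ is a nonzero polynomial of bounded degree that does not depend on $u$. Initially $\kappa_0=1$.

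Write $t=w_j$ and $\kappa_{j-1}=t^a\tilde\kappa$, with $\tilde\kappa|_{t=0}\not\equiv0$. The breakpoints of $u_{j-1}$ in $t\in(0,1]$, including the endpoint $1$, are among the values of boundedly many nonzero affine functions $t_l$ of the other variables. Choose a constant $N$ exceeding the degree bound for $\kappa_{j-1}u_{j-1}$, and put
$$\Psi=t^{N-1-a}\prod_l(t_l-t)^N .$$

Integrate $\kappa_{j-1}u_{j-1}\,\partial_t^N\Psi$ by parts $N$ times on each piece. The remaining integrals vanish, as do the boundary terms at each $t_l$. The terms at zero are, up to sign,
$$\partial_t^{\nu}(\kappa_{j-1}u_{j-1})\cdot\partial_t^{N-1-\nu}\Psi,\qquad 0\le\nu<N.$$
The first factor vanishes for $\nu<a$ and the second for $\nu>a$. The integral is therefore $\kappa_ju_j$, where
$$\kappa_j=\pm\,a!\,(N-1-a)!\ \tilde\kappa|_{t=0}\prod_lt_l^N\not\equiv0.$$
Finally, take $\kappa=\kappa_r$, and let $q$ be $\kappa_r$ times the product of the $r$ polynomials $\partial_t^N\Psi$. ∎

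### 5.2 Local Models

For a vector $v$, let $\mathcal H_v=\exp(\frac12\sum_jv_j\partial_j^2)$, acting on polynomials. It preserves degree and has inverse $\mathcal H_{-v}$. It satisfies
$$\mathcal H_v(x_jP)=(x_j+v_j\partial_j)\mathcal H_vP.\tag{3}$$
If $v$ is the vector of noise variances, then $\mathbb E[P(y)\mid x]=\mathcal H_vP(x)$.

Put $n_0=b^2(2b^2+1)^3$ and $C_0=b^{(b+1)n_0}$, and write $N(V)=\bigcup_{j\in V}N_j$.

**Definition 10 (Patch).** A *chain* at $i$ is a sequence $\{i\}=V_0\subseteq V_1\subseteq V_2\subseteq V_3$ with $|V_r|\le(2b^2+1)^r$. Its layers are $I=V_1$, $W=V_2\setminus V_1$ and $O=V_3\setminus V_2$. It is *closed* if $N(V_{r-1})\subseteq V_r$ for $r=1,2,3$.

A *patch* on a chain consists of a vector $v\in[0,b]^{V_3}$ and a function $\pi=\mu(x_O)\prod_f f$ on $[0,1]^{V_3}$, subject to these conditions:

- The $f$ are factors, and each variable belongs to at most $b$ scopes.
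- A scope that meets $V_{r-1}$ is contained in $V_r$.
- The function $\mu$ is measurable, with values in $[1/(2C_0),2C_0]$.

The *noisy moments* of the patch are the numbers $\int(\mathcal H_vx^\beta)\,\pi$.

Let $\pi,\pi'$ be patches on the same chain, and let $F,F'$ be the products of their factors containing $x_i$. Let $M$ be the product of the factors of $\pi$ with scope inside $I\setminus\{i\}$. With $\bar x=x_{I\setminus\{i\}}$, define
$$\operatorname{dis}(\pi,\pi')=\int M(\bar x)\big(F(u,\bar x)F'(u',\bar x)-F(u',\bar x)F'(u,\bar x)\big)^2du\,du'\,d\bar x .$$

**Lemma 11 (Exact identification).** *There is a constant $T$ such that, if patches $(\pi,v)$ and $(\pi',v')$ on the same chain have equal noisy moments up to degree $T$, then:*

*(a) $v_i=v_i'$;*

*(b) if $v=v'$, then $\operatorname{dis}(\pi,\pi')=0$.*

*This remains true if the bounds on the values of the factors fail on finitely many hyperplanes.*

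**Proof.** Write $w=x_W$ and $z=x_O$. Then $\pi=A(x_I,w)\,Q(w,z)\,\mu(z)$, where $A$ is the product of the factors meeting $I$. Decompose $\pi'$ likewise.

Fix a constant $T_1$. For polynomials $P(x_I)$ of degree at most $T_1$, the functions $Q\int PA\,dx_I$ and $Q'\int PA'\,dx_I$ are piecewise polynomial with a common bounded set of atoms. Lemma 9 and dominated convergence give one polynomial $q(w,z)$ of bounded degree such that, for all these $P$,
$$\int Pq\,\pi=\lambda\int PA^\circ\,dx_I,\qquad\int Pq\,\pi'=\lambda'\int PA'^\circ\,dx_I.\tag{4}$$
Here $\lambda=\int\kappa^2Q^\circ\mu\,dz$, and similarly for $\lambda'$. Both are positive, because $Q^\circ$ and $Q'^\circ$ are nonnegative and are positive almost everywhere on $[0,1/b]^O$. Likewise $A^\circ$ is positive almost everywhere on $[0,1/b]^I$. In both parts below, we take $T_1$ large enough for Lemma 8, and then take $T$ to exceed the degrees of all the test polynomials used.

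(a) Put $\tau=v-v'$. Equality of the noisy moments gives $\int P\pi'=\int(\mathcal H_\tau P)\pi$ for every polynomial $P$ of degree at most $T$.

Let $\phi$ be the product of $x_i$, $1-x_i$ and the affine functions defining those atoms of $F'$ in which $x_i$ has a nonzero coefficient. Put $N=b^2+1$. Integration by parts in $x_i$ gives $\int\partial_i^N(\phi^NP)\,\pi'=0$ for every polynomial $P$. By (3) and the invertibility of $\mathcal H_\tau$,
$$\int(\mathcal LP)\,\pi=0,\qquad\text{where }\mathcal L=\partial_i^N\,\phi(x+\tau\partial)^N,$$
whenever $\deg P\le T-N\deg\phi$.

The operator $\mathcal L$ involves only variables in $I$, so $\mathcal L(x_I^\beta q)=(\mathcal Lx_I^\beta)\,q$. By (4), the low moments of $\mathcal L^*A^\circ$ vanish, where $\mathcal L^*$ is the adjoint and $A^\circ$ is extended by zero. Lemma 8 gives $\mathcal L^*A^\circ=0$.

Suppose $\tau_i\ne0$. Then $\mathcal L^*$ is a product of operators $\ell(x)-a\cdot\nabla$, with $\ell$ affine and $a$ a constant vector whose $i$th coordinate is nonzero. Choose a quadratic $\Phi$ with $a\cdot\nabla\Phi=\ell$. Such an operator sends $u$ to $-\exp(\Phi)\,a\cdot\nabla(\exp(-\Phi)u)$, so it is injective on compactly supported generalised functions. This forces $A^\circ=0$, a contradiction.

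(b) If $v=v'$, the ordinary moments agree. By (4) and Lemma 8, $\lambda A^\circ=\lambda'A'^\circ$ almost everywhere. Now $A^\circ=FME$, where $E$ is the corner value of the product of the factors meeting both $I$ and $W$. The function $E$ does not depend on $x_i$, and it is positive by Definition 2. Similarly, $A'^\circ$ is $F'$ times a function of $\bar x$. Hence $F(\cdot,\bar x)$ is a multiple of $F'(\cdot,\bar x)$ for almost every $\bar x$ with $M(\bar x)>0$. This gives $\operatorname{dis}(\pi,\pi')=0$. ∎

We fix this $T$. The next lemma replaces the rest of the network by boundedly many parameters.

**Lemma 12.** *There is a constant $c_1$ with the following property. On every closed chain there is a patch that has the true variances, the true factors with scope in $V_3$, and the true noisy moments up to degree $T$, and whose function $\mu$ is piecewise polynomial of complexity at most $c_1$.*

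**Proof.** Factors not contained in $V_3$ do not meet $V_2$. The marginal density on $V_3$ is therefore the product of the factors contained in $V_3$ and a function $\mu_0(x_O)$. This function is the integral of the other factors over the variables outside $V_3$, divided by the normalising constant $\mathcal Z$ of $D$.

Let $X=N(V_3)\setminus V_3$, so that $|V_3\cup X|\le n_0$. Let $\mathcal Z_0$ be the integral of the product of the factors that avoid $V_3\cup X$. Dropping factors shows that $\mathcal Z$ and $\mathcal Z\mu_0$ are at most $\mathcal Z_0$. Restricting the variables of $V_3\cup X$ to $[0,1/b]$ shows that $\mathcal Z\ge\mathcal Z_0/C_0$. Every factor that meets $V_3\cup X$ and is not contained in $V_3$ meets $X$. Restricting the variables of $X$ therefore shows that $\mathcal Z\mu_0\ge\mathcal Z_0/C_0$. Hence $1/C_0\le\mu_0\le C_0$.

Each moment of degree at most $T$ is the integral of $\mu_0$ against a piecewise polynomial of bounded complexity. Divide $[0,1]^O$ into boundedly many simplices on which all these functions are polynomials of some bounded degree $r$. It suffices to preserve the integrals of $\mu_0$ against polynomials of degree at most $r$ on each simplex. By an affine change of variables, we may work on the standard simplex.

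Partition it into polytopes of diameter at most $\xi$, and let $\mu_1$ be the average of $\mu_0$ on each part. Let $\mu_2$ be the orthogonal projection of $\mu_0-\mu_1$ onto the polynomials of degree at most $r$. The coefficients of $\mu_2$ in a fixed orthonormal basis are $O(\xi)$, since the basis functions are Lipschitz. For a small constant $\xi$ we get $|\mu_2|\le1/(2C_0)$. Then $\mu=\mu_1+\mu_2$ has all the required properties. ∎

Call a patch *tame* if $\mu$ is piecewise polynomial of complexity at most $c_1$. We now turn exact identification into a rate by real algebraic geometry, as Belkin and Sinha [2010] did for parametric families.

**Lemma 13 (Stability).** *Suppose that the noisy moments up to degree $T$ of two tame patches on the same chain differ by at most $\eta$. Then $|v_i-v_i'|\le C\eta^c$. If also $\|v-v'\|_\infty\le\eta$, then $\operatorname{dis}(\pi,\pi')\le C\eta^c$.*

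**Proof.** Up to renaming variables, there are boundedly many chains and choices of scopes, so we fix these. Tame patches then form a semialgebraic family. Their noisy moments and $\operatorname{dis}$ are semialgebraic in the parameters. For each assertion, the supremum of the quantity to be bounded is thus a bounded semialgebraic function of $\eta$. It suffices to show that it tends to zero.

Take a sequence of pairs with $\eta\to0$, and scale the coefficient vector of each atom to unit length. Pass to a subsequence along which the coefficients of all the factors converge, the variances converge, and $\mu,\mu'$ converge weak-$*$ in $L^\infty$. The limits of $\mu,\mu'$ retain their upper and lower bounds. The factors converge boundedly off the limiting hyperplanes, and hence in $L^1$. The noisy moments and $\operatorname{dis}$ therefore converge to those of the limiting pair. By Lemma 11, the quantity to be bounded is zero for that pair. ∎

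### 5.3 Finding the Neighbourhoods

The learner does not know which chains are closed. A game of bounded length resolves this.

**Proof of Theorem 7.** Estimate every moment of $y$ up to degree $T$ to accuracy $\eta_0$. For a monomial in $r$ variables, use its value divided by $p^r$ when all are revealed, and zero otherwise. This estimator is unbiased and has bounded variance. By the median of means, $O(\eta_0^{-2}\log(2n))$ examples make all the estimates accurate with probability $0.9$. Assume that they are.

Fix $i$ and a *claim* about the value of $v_i$. Two players build a chain, starting from $V_0=\{i\}$. In round $r=1,2,3$, the prover adds at most $b^2|V_{r-1}|$ variables to $V_{r-1}$. The refuter then adds at most the same number, producing $V_r$. The prover wins if some tame patch on the final chain agrees with the claim and matches the estimated moments to within $\eta_0$.

Either player can force the chain to be closed, by adding $N(V_{r-1})$ in each round. By Lemma 12, the prover therefore has a winning strategy for the true claim. Conversely, a claim with a winning strategy agrees with some patch on a closed chain. The noisy moments of that patch are within $2\eta_0$ of those of the patch in Lemma 12. By Lemma 13, the claimed value is within $\eta_1=C\eta_0^c$ of $v_i$, where we may assume $\eta_1\geq\eta_0$.

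There are $n^{O(1)}$ plays. For each play, the claims for which the prover wins form a semialgebraic set of bounded description complexity. The claims with a winning strategy are a Boolean combination of these sets. We can thus find such a claim $\hat v_i$ in polynomial time, for every $i$.

Now play the game again. This time a claim specifies all the factors containing $x_i$, and the patch must also have variances within $\eta_1$ of $\hat v$. There are $n^{O(1)}$ choices of scopes, each with boundedly many real parameters, so we again find a winning claim in polynomial time. Let $\hat p_i$ be its conditional density. As before, it agrees with a patch $\pi'$ on a closed chain, and $\operatorname{dis}(\pi,\pi')\le C\eta_1^c$ for the patch $\pi$ of Lemma 12.

The denominators in (1) are bounded below, so
$$\int|p_i-\hat p_i|\,du\le C\iint|F(u,\bar x)F'(u',\bar x)-F(u',\bar x)F'(u,\bar x)|\,du\,du'.$$
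By the proof of Lemma 12, the marginal density of $\bar x$ under $D$ is at most $C_0M(\bar x)$. Cauchy–Schwarz now gives
$$\mathbb E_D\int|p_i-\hat p_i|\,du\le C\operatorname{dis}(\pi,\pi')^{1/2}.$$
Taking $\eta_0$ to be a sufficiently large constant power of $\eta$ completes the proof. ∎

## 6 Applying the Framework to Queries and Optimisation

**Proposition 14.** *Let $g_0(x_S)$ be efficiently computable, with $|g_0|\le1$ and $|S|\le s$. Let $\omega\in\mathbb R^n$ and $\gamma\in(0,1/2)$. Given the output of Theorem 7 for $\eta=(\gamma2^{-s})^C$, one can estimate $\mathbb E_D[g_0(x_S)e(\omega\cdot x)]$ to within $\gamma$, with probability $0.9$, from $(2^s/\gamma)^{O(1)}$ fresh examples. The time is polynomial in this number and $n$.*

**Proof.** Put $\Gamma=\sum_{j\notin S}\min(1,\omega_j^2)$.

*Large $\Gamma$.* If $X\in[0,1]$ has bounded density, then
$$|\mathbb E\,e(aX)|\le\exp(-c\min(1,a^2)).$$
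To see this, write the left side as $\mathbb E\cos(aX-\theta)$. For $a\neq0$ and $\xi<1$, the points $x\in[0,1]$ at which $ax-\theta$ is within $\xi\min(1,|a|)$ of $2\pi\mathbb Z$ have measure at most $5\xi$. For a small constant $\xi$, they have probability at most $1/2$, and the bound follows.

Colour the variables with $b^2$ colours so that no scope contains two of the same colour. Outside $S$, some colour contributes at least $\Gamma/b^2$ to $\Gamma$. These variables are conditionally independent given all the others, with bounded densities. The required mean therefore has modulus at most $\exp(-c\Gamma)$. If this is at most $\gamma$, we return zero.

*Small $\Gamma$.* Otherwise $\Gamma=O(\log(1/\gamma))$. Add to $S$ the at most $\Gamma$ further variables with $|\omega_j|>1$, and absorb $\prod_{j\in S}e(\omega_jx_j)$ into $g_0$. Apply Theorem 6 with $t=|S|+\lceil\log_2(8/\gamma)\rceil$. Then $L=O(s+\log(1/\gamma))$ and $\Gamma=O(L)$.

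Let $\ell_a$ be the Lagrange polynomials for the nodes $a\in\{0,1/k,\dots,1\}$. Each surrogate satisfies
$$h(x)=\sum_{a\in\{0,1/k,\dots,1\}^U}h_0(a)\prod_{j\in U}\ell_{a_j}(x_j)\prod_{j\notin U}e(\omega_jx_j).\tag{5}$$
Let $r_j$ indicate that $y_j$ is revealed. For $j\in U$, replace $\ell_{a_j}(x_j)$ by
$$\frac{r_j}{p}\,(\mathcal H_{-\hat v_j}\ell_{a_j})(y_j).$$
Given $x$, this has mean $\ell_{a_j}(x_j)+O(\eta)$ and bounded second moment. For $j\notin U$, replace $e(\omega_jx_j)$ by
$$1+\frac{r_j}{p}\Big(e(\omega_jy_j)\exp(\hat v_j\omega_j^2/2)-1\Big).$$
Given $x$, this has mean $e(\omega_jx_j)\exp((\hat v_j-v_j)\omega_j^2/2)$. Its variance is $O(\omega_j^2)$ since $|\omega_j|\le1$, so its second moment is $\exp(O(\omega_j^2))$.

The replacements are independent given $x$, and $\sum_{j\notin U}\omega_j^2\le\Gamma$. Summing over the $2^{O(L)}$ terms of all the surrogates gives an estimator with bias $2^{O(L)}\eta$ and second moment $2^{O(L)}$. For a large enough constant $C$, this bias and the error in Theorem 6 total at most $\gamma/2$. By Chebyshev's inequality, the stated number of examples makes the sampling error at most $\gamma/4$ with probability $0.95$.

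It remains to compute the coefficients $h_0(a)$. Expanding each $R_i=G_i-G_iJ_i$ writes $h$ as a signed sum of at most $2^t$ products of averaging operators applied to $g$. Each operator resamples one coordinate from an explicit one-dimensional density. Simulation therefore gives all the coefficients to accuracy $2^{-O(L)}$ in polynomial time. With probability $0.95$, this adds an error of at most $\gamma/4$. ∎

**Proof of Theorem 5.** Consider one of the at most $b$ unrestricted atoms, $a\cdot x+a_0\ge0$. We may assume that it is not constant on the cube and that $\|a\|_\infty=1$. Then $u=a\cdot x+a_0$ lies in $[-n,n]$. It has bounded density, as we see by conditioning on all the variables except one with $|a_j|=1$.

Let $\psi$ be the Fejér mean of order $N$ of the square wave of period $4n$ that equals $1$ on $[0,2n)$ and $0$ on $[-2n,0)$. It takes values in $[0,1]$, and its Fourier coefficients have total modulus $O(\log N)$. For $0<|u|\le n$ it satisfies
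$$|\psi(u)-\mathbf 1[u\ge0]|=O\Big(\frac n{N|u|}\Big).$$
Splitting at $|u|=\sqrt{n/N}$ shows that the expected error is $O(\sqrt{n/N})$.

Take $N=\lceil Cn/\gamma^2\rceil$. Substitute these approximations into the multilinear extension of $\alpha$ in its unrestricted atoms. This changes the mean by at most $\gamma/2$. The result is a sum of $(n/\gamma)^{O(1)}$ terms $\lambda_l\,g_l(x_S)\,e(\omega^{(l)}\cdot x)$, with $|g_l|\le1$ and
$$\sum_l|\lambda_l|\le\Lambda=(C\log(n/\gamma))^b .$$

Run Theorem 7 once, and use Proposition 14 to estimate each term's mean to within $\gamma/(2\Lambda)$. Medians of $O(\log(n/\gamma))$ repetitions make all these estimates correct simultaneously with probability $0.9$, and the terms can share their examples. In total we use $(2^s\log(2n)/\gamma)^{O(1)}$ examples and succeed with probability at least $0.8$. The median of $O(\log(1/\delta))$ independent runs gives the theorem. ∎

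OptimisePAC aims at the tightest objective bound that holds with probability $1-\epsilon$. We can now compute this bound without the pessimism caused by noise.

**Theorem 15 (Optimisation).** *Let $f$ be any nonzero linear objective in all $n$ variables, and let $\epsilon\in(0,1)$. Under the assumptions of Theorem 5, one can use $(\log(2n)/\gamma)^{O(1)}\log(1/\delta)$ noisy examples and polynomial time to find, with probability at least $1-\delta$, a value $u$ such that*
$$\big|\Pr_D[f(x)\le u]-(1-\epsilon)\big|\le\gamma .$$

**Proof.** Scale $f$ so that its largest coefficient has modulus one. Its range has length at most $n$, and its distribution function is Lipschitz with a bounded constant. Bisect the range, estimating the validity of each query $f\le u$ to within $\gamma/4$ by Theorem 5 with $s=0$. Stop when the estimate is within $\gamma/2$ of $1-\epsilon$.

Until then, each estimate correctly identifies which half contains a fixed true quantile. The search stops once the interval has length $c\gamma$, and hence after $O(\log(n/\gamma))$ steps. A union bound over these steps completes the proof. ∎

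## 7 Comparison with the Alternatives

Theorem 5 uses both the logical structure and the examples. Two standard constructions show that neither can be omitted.

**Proposition 16.** *Suppose that $n=1$, that the noise variance is known to be one, and that the density is only known to be $1$-Lipschitz with values in $[1/2,3/2]$. Estimating the validity of a single atom to within $\gamma$, with probability $2/3$, requires $\exp(\Omega(\gamma^{-1/4}))$ examples.*

**Proof.** Let $P_r$ be the Legendre polynomial of degree $r\ge1$, shifted to $[0,1]$. It satisfies $|P_r|\le1$, $|P_r(0)|=1$ and $|P_r'|\le2r^2$. The two densities $1\pm P_r/(2r^2)$ are admissible, and the validities they give to $x\le1/(4r^2)$ differ by at least $1/(8r^4)$.

Their moments of degree below $r$ agree, and the others differ by at most one. Expand the Gaussian kernel in Hermite polynomials and apply Cauchy–Schwarz. The noisy densities then have $L^1$ distance at most $(\sum_{j\ge r}1/j!)^{1/2}\le(2/r!)^{1/2}$. Distinguishing them takes $\Omega(\sqrt{r!})$ examples. Take $r=\Theta(\gamma^{-1/4})$. ∎

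**Proposition 17.** *Let $b\ge5$. Unless NP = RP, no randomised algorithm that is given a sparse weighted theory, but no examples, estimates the validity of $x_i\le1/2$ to within $\gamma$ in time polynomial in $n$ and $1/\gamma$.*

**Proof.** Take a graph $G$ of maximum degree three. Give each vertex weight $1$ if $x_i>1/2$ and weight $1/5$ otherwise. Give each edge the hard rule $x_i\le1/2\lor x_j\le1/2$. The set $\{i:x_i>1/2\}$ then follows the hard-core model with fugacity $5$.

If $\mathcal Z(G)$ is its partition function, the query has validity $\mathcal Z(G-i)/\mathcal Z(G)\ge1/6$. Deleting the vertices one at a time and multiplying the estimates would give a fully polynomial randomised approximation scheme for $\mathcal Z(G)$. Sly and Sun [2014] proved that no such scheme exists for 3-regular graphs at any fugacity above $4$, unless NP = RP. ∎

Thus even a perfect explicit learner, if it discards its examples and keeps only the theory, cannot answer the queries that EstimatePAC answers from noisy data.

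## 8 Related Work

Three lines of research are relevant. In PAC-Semantics, the closest work is that of Rader et al. [2021]. Witnessing also underlies recent extensions to relational probabilistic inference [Ge et al., 2026]. Juba [2015] restricted the distribution in order to use unwitnessed premises, and population recovery estimates the probabilities of conjunctions from masked examples [Moitra and Saks, 2013]. Both concern Boolean variables whose revealed values are exact. IncaLP [Schede et al., 2019] and methods for learning weighted theories [Morettin et al., 2020] construct explicit models, without guarantees of this kind.

In graphical models, local search for neighbourhoods goes back at least to Bresler et al. [2008], and Goel et al. [2019] learn Ising models from corrupted examples. For discrete variables, every local query is already a polynomial of bounded degree. The problem solved by Theorem 6 arises only for continuous variables. Subtracting a function of known mean zero is the classical method of control variates [Assaraf and Caffarel, 1999]. Our tree of pending variables resembles the recursive sampler of Anand and Jerrum [2022], which requires spatial mixing.

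Finally, integration by parts has been used to recover piecewise functions and algebraic boundaries from moments [Batenkov, 2009; Lasserre and Putinar, 2015]. Recent algorithms for unknown truncation run in polynomial time for halfspaces and boxes [Lee et al., 2024], and when one polynomial of low degree vanishes on the whole boundary [arXiv:2612.08812]. In our setting the discontinuities can lie on a number of hyperplanes linear in $n$, and local marginals do not belong to a parametric family of bounded dimension. Lemmas 9 and 12 address this, and allow the argument of Belkin and Sinha [2010] to be applied. We know of no earlier polynomial guarantee for reasoning about weighted arithmetic theories from examples with Gaussian noise.

## 9 Conclusion

For sparse weighted theories of linear arithmetic, noisy examples suffice to compute the validity of queries and the quantiles of linear objectives in polynomial time. This holds when the noise variances are unknown, when the examples witness almost nothing, and when reasoning from the theory itself is intractable. It remains open whether the result extends to arbitrary hard constraints, to noise of unknown shape, or to conjunctions of polynomially many local queries. A practical implementation would also require an efficient replacement for the local search of Section 5.

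## References

- K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.*, 2022.
- R. Assaraf and M. Caffarel. Zero-variance principle for Monte Carlo algorithms. *Phys. Rev. Lett.*, 1999.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- D. Batenkov. Moment inversion problem for piecewise D-finite functions. *Inverse Problems*, 2009.
- M. Belkin and K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.
- V. Belle, A. Passerini and G. Van den Broeck. Probabilistic inference in hybrid domains by weighted model integration. *IJCAI*, 2015.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *RANDOM*, 2008.
- R. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *JASA*, 1988.
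- J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.
- L. Ge, B. Juba, K. Nilsson and A. Shao. Lifted relational probabilistic inference via implicit learning. arXiv:2602.14890, 2026.
- S. Goel, D. Kane and A. Klivans. Learning Ising models with independent failures. *COLT*, 2019.
- B. Juba. Implicit learning of common sense for reasoning. *IJCAI*, 2013.
- B. Juba. Restricted distribution automatizability in PAC-Semantics. *ITCS*, 2015.
- R. Khardon and D. Roth. Learning to reason. *J. ACM*, 1997.
- J.-B. Lasserre and M. Putinar. Algebraic-exponential data recovery from moments. *Discrete Comput. Geom.*, 2015.
- J. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.
- I. Mocanu, V. Belle and B. Juba. Polynomial-time implicit learnability in SMT. *ECAI*, 2020.
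- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- P. Morettin, S. Kolb, S. Teso and A. Passerini. Learning weighted model integration distributions. *AAAI*, 2020.
- A. Rader, I. Mocanu, V. Belle and B. Juba. Learning implicitly with noisy data in linear arithmetic. *IJCAI*, 2021.
- E. Schede, S. Kolb and S. Teso. Learning linear programs from data. *ICTAI*, 2019.
- A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014.
- L. Valiant. Robust logics. *Artificial Intelligence*, 2000.
- A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.
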